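# SHARP ERROR BOUNDS FOR ENTROPY-REGULARIZED SEMIDEFINITE PROGRAMS AND RELATED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distance from the solution of a regularized problem to its limit as the regularization parameter $\epsilon$ tends to zero. Our main result concerns the von Neumann entropy and any solvable, strictly feasible semidefinite program with nonconstant objective. Under strict complementarity, the distance is either exponentially small, with an explicit exponent, or exactly of order $\epsilon$, and a linear condition decides which. Otherwise it lies between the orders $\epsilon\ln(1/\epsilon)$ and $\epsilon^{1/(2^d-1)}$, where $d$ is the singularity degree, and both orders occur. We also characterize the non-barrier spectral regularizers for which, on semidefinite programs, the limit is approached essentially as fast as the solution set. The entropy is one of them. Tikhonov regularization can lose a square root, and the central path can converge with an arbitrarily small exponent even when $d\le2$. Related bounds are proved for analytic monotone complementarity problems over the orthant.

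**Keywords:** Regularization, semidefinite program, complementarity problem, entropy, error bound, singularity degree

**AMS subject classification:** 90C22, 90C25, 90C31, 90C33

## 1 Introduction

Consider the problem of finding an $X\in K$ satisfying

$$\langle F(X),Y-X\rangle\ge0\quad\forall Y\in K,\qquad K:=(X^\circ+\mathcal L)\cap\mathcal S^n_+. \tag{1}$$

Here $\mathcal S^n_+$ is the positive semidefinite cone in the space $\mathcal S^n$ of real symmetric matrices, $\mathcal L$ is a subspace, $X^\circ$ is positive definite, and $F:K\to\mathcal S^n$ is continuous. We denote the solution set by $\Sigma$. For $\mathcal L=\mathcal S^n$, this is the semidefinite complementarity problem. For $X^\circ=I$ and $\mathcal L$ the diagonal matrices, it is the complementarity problem (CP) over $\Re^n_+$. For $F\equiv C$, it is the strictly feasible semidefinite program (SDP) of minimizing $\langle C,X\rangle$ over $K$.

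A *kernel* is a continuously differentiable $\phi:(0,\infty)\to\Re$ with $\phi'>0$. It acts on matrices through their eigenvalues. The regularized problem asks for an $X^\epsilon\in K$, positive definite if $\phi(0+)=-\infty$, satisfying

$$\langle F(X^\epsilon)+\epsilon\phi(X^\epsilon),Y-X^\epsilon\rangle\ge0\quad\forall Y\in K. \tag{2}$$

For an SDP, this says that $X^\epsilon$ minimizes $\langle C,X\rangle+\epsilon g(X)$ over $K$, where $g(X):=\operatorname{tr}\Phi(X)$ and $\Phi'=\phi$. When $X^\epsilon\to\bar X$, there are two errors to consider:

$$e_\epsilon:=\|X^\epsilon-\bar X\|,\qquad \delta_\epsilon:=\operatorname{dist}(X^\epsilon,\Sigma).$$

Classical error bounds control $\delta_\epsilon$. Our concern is the larger quantity $e_\epsilon$.

Three kernels have received the most attention. The first is the Tikhonov kernel $\phi(t)=t$, for which $e_\epsilon$ vanishes on a linear program (LP) once $\epsilon$ is small [13]. The second is $\phi(t)=-1/t$, which gives the central path. On an SDP, it has $e_\epsilon=O(\epsilon)$ under strict complementarity [12]. Without that assumption, Basu and Mohammad-Nezhad [1] obtained a Hölder bound whose exponent is exponentially small in the dimensions. The third is the entropy kernel

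$$\phi(t)=\ln t,\qquad g(X)=\operatorname{tr}(X\ln X-X). \tag{3}$$

[The variant $\ln t+1$ reduces to this by scaling $X$.] On an LP, Cominetti and San Martín [5] showed that $e_\epsilon$ is exponentially small; also see [19]. On an SDP, convergence of the path was studied by Ferreira et al. [6]. This kernel and its relatives underlie recent methods for SDP and for quantum thermodynamics [4, 11, 16].

For the CP over $\Re^n_+$, Tseng [18] derived bounds on $e_\epsilon$ for all three kernels. His bounds for nonlinear $F$ control $e_\epsilon^2$ by an upper estimate of $\delta_\epsilon$ and a boundary term, so a square root is lost. He asked for bounds on the central path when $F$ is not affine, and for an extension to $\mathcal S^n_+$ [18, Q2 and Q4]. On an SDP, $\delta_\epsilon$ can be estimated from Sturm's error bound [17] in the manner of Friedlander and Tseng [8]. We know of no earlier sharp estimate of $e_\epsilon$ for the entropy on a general SDP.

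Our main result, Proposition 3, gives such estimates for every SDP of the above form with $\emptyset\ne\Sigma\ne K$. Below, $d$ is the singularity degree of the optimal set and $\rho>0$ is determined by the dual solutions.

| Case | Error for the entropy kernel |
|---|---|
| strict complementarity and the linear condition (10) hold | $\exp(-(\rho+o(1))/\epsilon)$ |
| strict complementarity holds and (10) fails | exactly of order $\epsilon$ |
| strict complementarity fails | between the orders $\epsilon\ln(1/\epsilon)$ and $\epsilon^{1/(2^d-1)}$ |

Both ends of the last range occur (Example 1). In particular, $e_\epsilon=O(\epsilon)$ if and only if strict complementarity holds, and no order strictly between linear and exponential is possible.

The polynomial upper bounds rest on Proposition 1. It removes the square root for entropy-like kernels when $F$ is pseudo-monotone and $\bar X$ lies in the relative interior of $\Sigma$, as it always does on an SDP. Over $\Re^n_+$, with $F$ analytic and monotone, Proposition 2 dispenses with this hypothesis for the entropy. It also treats the central path under strict complementarity. Proposition 4 shows that the dependence on the kernel in Proposition 1 cannot be improved, and that the singularity degree does not control $e_\epsilon$ on the central path.

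We use the trace inner product and the Frobenius norm. We write $a\lesssim b$ if $a\le\tau b$ for all small $\epsilon$, with $\tau$ independent of $\epsilon$, and $a\asymp b$ if $a\lesssim b\lesssim a$. We set $h(t):=t\ln(1/t)$ and $h(0):=0$. The mapping $F$ is pseudo-monotone if $\langle F(Y),X-Y\rangle\ge0$ implies $\langle F(X),X-Y\rangle\ge0$ on $K$; then $\Sigma$ is closed and convex. A kernel is *shallow* if $\phi(0):=\phi(0+)$ is finite. It is *steep* if $\phi(0+)=-\infty$ and $t\phi(t)\to0$ as $t\downarrow0$. Thus $t$ is shallow, $\ln t$ is steep, and $-1/t$ is neither.

If $U,V$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,v_j)$, then $u_i^T(\psi(U)-\psi(V))v_j=(\psi(\lambda_i)-\psi(\mu_j))u_i^Tv_j$ for any scalar function $\psi$. Hence Lipschitz continuity and strong monotonicity of $\psi$ on a set containing the spectra carry over to matrices.

## 2 From the Solution Set to the Limiting Solution

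We begin with the comparison between $e_\epsilon$ and $\delta_\epsilon$. Part (a) below adapts the argument of [18, Propositions 2 and 3]. The improvement is part (c).

**Proposition 1** *Let $F$ be pseudo-monotone. Let $\phi$ be steep, or shallow with $\phi'$ bounded away from zero near $0$. Suppose solutions $X^\epsilon$ of (2) converge to $\bar X$ along a sequence of $\epsilon\to0$. In the steep case, let $\nu_\epsilon$ be the sum of $\lambda|\phi(\lambda)|$ over the $n-\operatorname{rank}\bar X$ smallest eigenvalues $\lambda$ of $X^\epsilon$. In the shallow case, let $\nu_\epsilon:=0$. Then $\bar X\in\Sigma$, $\bar X$ does not depend on the sequence, and the following hold, with $Y^\epsilon$ the point of $\Sigma$ nearest to $X^\epsilon$.*

(a). *$e_\epsilon\lesssim(\delta_\epsilon+\nu_\epsilon)^{1/2}$ and $\langle F(X^\epsilon),X^\epsilon-Y^\epsilon\rangle\lesssim\epsilon(\delta_\epsilon+\nu_\epsilon)$.*

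(b). *If $\phi$ is steep, then the range of $\bar X$ contains the range of every element of $\Sigma$, and*
$$\delta_\epsilon+\nu_\epsilon\lesssim\sup_{0<t\le\delta_\epsilon}t|\phi(t)|.$$

(c). *If $\phi$ is steep and $\bar X$ is in the relative interior of $\Sigma$, then*
$$e_\epsilon\lesssim\delta_\epsilon+\nu_\epsilon. \tag{4}$$
*For steep $\phi$, the hypothesis on $\bar X$ holds whenever $F=\nabla f$ with $f$ convex on $K$ and analytic near $K$. In particular, it holds for every SDP.*

**Proof.** Write $X=X^\epsilon$. In the shallow case let $\psi:=\phi$. In the steep case, fix $a>0$ below all positive eigenvalues of $\bar X$ with $\phi(a)<0$, and let $\psi$ equal $\phi$ on $(a,\infty)$ and $0$ on $[0,a]$. In both cases $\psi$ is Lipschitz on the positive semidefinite matrices near $\bar X$. For small $\epsilon$, the matrix $Q:=\psi(X)-\phi(X)$ is positive semidefinite and $\langle Q,X\rangle=\nu_\epsilon\to0$. Thus (2) reads

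$$\langle Q,Y\rangle+\frac1\epsilon\langle F(X),X-Y\rangle\le\ell(Y):=\langle\psi(X),Y-X\rangle+\nu_\epsilon\quad\forall Y\in K. \tag{5}$$

Dropping the first term, multiplying by $\epsilon$ and passing to the limit gives $\bar X\in\Sigma$. For $Y\in\Sigma$, both terms on the left are nonnegative, the second by pseudo-monotonicity. Hence

$$\ell(Y)\ge0\quad\text{and, in the limit,}\quad\langle\psi(\bar X),Y-\bar X\rangle\ge0\qquad\forall Y\in\Sigma. \tag{6}$$

We prove (b) first. For $Y\in\Sigma$, (5) shows that $\langle Q,Y\rangle$ is bounded. The nonzero eigenvalues of $Q$ tend to $\infty$, and the range of $Q$ converges to $\ker\bar X$. So $Y$ vanishes on $\ker\bar X$. In particular $\operatorname{rank}Y^\epsilon\le\operatorname{rank}\bar X$, so the eigenvalues appearing in $\nu_\epsilon$ are at most $\delta_\epsilon$ by Weyl's inequality. Since $|\phi|\ge1$ near $0$, (b) follows.

In the steep case, any two limits therefore have the same range, and $\psi(\bar X)$ is $\phi$ applied to $\bar X$ on that range. In both cases, adding the inequalities (6) for two limits and using strict monotonicity shows that the limits coincide. Likewise, there is a $\sigma>0$ such that

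$$\sigma\|Y-\bar X\|^2\le\langle\psi(Y)-\psi(\bar X),Y-\bar X\rangle\quad\text{for all }Y\in\Sigma\text{ near }\bar X. \tag{7}$$

(a). We have $\ell(Y^\epsilon)\lesssim\delta_\epsilon+\nu_\epsilon$, so (5) gives the second estimate. The first follows from (7) and the two inequalities in (6):
$$\sigma\|Y^\epsilon-\bar X\|^2\le\langle\psi(Y^\epsilon),Y^\epsilon-\bar X\rangle\le\langle\psi(X),X-\bar X\rangle+O(\delta_\epsilon)\le\nu_\epsilon+O(\delta_\epsilon).$$

(c). Let $\Pi$ be the orthogonal projection onto the subspace parallel to $\Sigma$. By (6), $\Pi\psi(\bar X)=0$. For small $\epsilon$, $\Sigma$ contains a relative ball of fixed radius $\alpha>0$ about $Y^\epsilon$. The affine function $\ell$ is nonnegative on this ball, so its slope is bounded by its value at the center:
$$\alpha\|\Pi\psi(X)\|\le\ell(Y^\epsilon)\lesssim\delta_\epsilon+\nu_\epsilon.$$
By (7),
$$\sigma\|Y^\epsilon-\bar X\|\le\|\Pi\psi(Y^\epsilon)\|\le\|\Pi\psi(X)\|+O(\delta_\epsilon),$$
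which proves (4).

Finally, let $F=\nabla f$ as stated. Since $f$ is constant on $\Sigma$, it is constant on $K\cap\operatorname{aff}\Sigma$ by analyticity. Thus $\Sigma=\mathcal S^n_+\cap\operatorname{aff}\Sigma$. By (b), all elements of $\operatorname{aff}\Sigma$ vanish on $\ker\bar X$, so those near $\bar X$ are positive semidefinite and lie in $\Sigma$. ∎

**Note 1.** For the entropy, (4) gives $e_\epsilon\lesssim h(\delta_\epsilon)$. Suppose also that $F=\nabla f$ as in (c), and that $\operatorname{dist}(X,\Sigma)\le\tau(f(X)-\min_Kf)^\theta$ on $K$ near $\bar X$, with $0<\theta<1$. Then (a) gives $\delta_\epsilon^{1/\theta}\lesssim\epsilon h(\delta_\epsilon)$, and so
$$e_\epsilon\lesssim\epsilon^{\theta/(1-\theta)}(\ln(1/\epsilon))^{1/(1-\theta)}.$$

If $F$ is not a gradient, the limit can lie on the relative boundary of $\Sigma$. Over the orthant, we can handle this by continuing $F$ analytically beyond $\Sigma$.

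**Proposition 2** *Consider the CP over $\Re^n_+$, with $F$ monotone on $\Re^n_+$ and analytic near $\Re^n_+$. Suppose the regularized solutions $x^\epsilon$ converge to $\bar x$ along a sequence of $\epsilon\to0$.*

(a). *If $\phi(t)=\ln t$, then $e_\epsilon\lesssim h(\delta_\epsilon)+h(\epsilon)$.*

(b). *If $\phi(t)=-1/t$ and some $y\in\Sigma$ satisfies $y+F(y)>0$, then $e_\epsilon\lesssim\delta_\epsilon$.*

**Proof.** Write $x=x^\epsilon$ and $s=F(x)=-\epsilon\phi(x)$. In both cases $\bar x\in\Sigma$. Let $B$ be the set of $j$ with $y_j>0$ for some $y\in\Sigma$, let $N$ be the set of $j$ with $F_j(y)>0$ for some $y\in\Sigma$, and let $T$ comprise the remaining indices. Monotonicity gives $F(y)^Ty'=0$ for $y,y'\in\Sigma$, so $B\cap N=\emptyset$.

We claim that $\bar x_B>0$ and $\|s_B\|+\|x_N\|\lesssim\epsilon$. In case (a), this follows from Proposition 1(b) and from (5), which gives $F(y)^Tx\le F(x)^T(x-y)\lesssim\epsilon$ for each $y\in\Sigma$. In case (b), $T=\emptyset$ and monotonicity gives
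$$\sum_{j\in B}y_j/x_j+\sum_{j\in N}F_j(y)/s_j\le n\quad\forall y\in\Sigma.$$
Hence $\bar x_B>0$ and $F_N(\bar x)>0$, and the claim follows from $x_js_j=\epsilon$.

Let $A:=\Re^n_+\cap\operatorname{aff}\Sigma$, and let $\mathcal P$ be the subspace parallel to $\Sigma$. Then $\bar x$ is in the relative interior of $A$. By analyticity, $F_j=0$ on $A$ for $j\notin N$. For $y\in A$ and $p\in\mathcal P$, the Jacobian $J(y)$ of $F$ is positive semidefinite and $p^TJ(y)p=0$. Therefore

$$J(y)^Tp=-J(y)p. \tag{8}$$

Each $F_j$ with $j\in N$ is concave on $A$. To see this, take $y,y'\in A$ and let $u$ be the $j$th unit vector. The function $(F(y+tu)-F(y'))^T(y+tu-y')$ is nonnegative for $t\ge0$ and vanishes at $t=0$. Differentiating there and using (8) gives $F_j(y')\le F_j(y)+\nabla F_j(y)^T(y'-y)$.

Now let $y$ be the point of $\Sigma$ nearest to $x$, and let $\tilde x$ be $x$ with its components in $N$ set to zero. Then $\|\tilde x-y\|\le\delta_\epsilon$, and
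$$F(\tilde x)^T(\tilde x-y')\ge F(y')^T(\tilde x-y')=0\quad\forall y'\in A.$$
The left side is affine in $y'$, and $A$ contains a relative ball of fixed radius about $y$. As in Proposition 1(c), every unit vector $p\in\mathcal P$ then satisfies
$$|p^TF(\tilde x)|\lesssim F(\tilde x)^T(\tilde x-y)\le s_T^Tx_T+O(\epsilon\delta_\epsilon).$$
Also $s-F(\tilde x)=J(y)(x-\tilde x)+O(\epsilon\delta_\epsilon)$. Using (8), we obtain

$$\Big|p_B^Ts_B+\sum_{j\in N}x_j\nabla F_j(y)^Tp\Big|\lesssim s_T^Tx_T+\epsilon\delta_\epsilon. \tag{9}$$

(a). Consider minimizing $\sum_{j\in B}(y_j\ln y_j-y_j)$ over $y\in\operatorname{aff}\Sigma$ near $\bar x$, subject to $F_N(y)\ge0$. Take the bounded vector $\lambda:=x_N/\epsilon$ as an approximate multiplier. Since $x_j\le\delta_\epsilon$ for $j\in T$, (9) shows that the gradient of the Lagrangian at $(y,\lambda)$ is $O(h(\delta_\epsilon))$. If $\lambda_j\ge\epsilon$, then $s_j\le2h(\epsilon)$. Hence
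$$0\le\min\{\lambda_j,F_j(y)\}\lesssim\delta_\epsilon+h(\epsilon)\quad\forall j\in N.$$
Every cluster point $\bar\lambda$ of $\lambda$ is thus a multiplier at $\bar x$. The Hessian of the Lagrangian at $(\bar x,\bar\lambda)$ is positive definite on $\mathcal P$, by the concavity of $F_N$. Near such a Karush-Kuhn-Tucker pair, $\|y-\bar x\|$ is at most a constant times the norm of the Lagrangian gradient plus $\|\min\{\lambda,F_N(y)\}\|$; see [7, 9]. Compactness of the set of cluster points gives (a).

(b). Let $\Psi(y):=\sum_{j\in B}\ln y_j+\sum_{j\in N}\ln F_j(y)$, which is strongly concave on $A$ near $\bar x$. Dividing (9) by $\epsilon$ gives $|\nabla\Psi(y)^Tp|\lesssim\delta_\epsilon$, and in the limit $\nabla\Psi(\bar x)^Tp=0$. Hence $\|y-\bar x\|\lesssim\delta_\epsilon$. ∎

**Note 2.** In case (b), [18, Proposition 3(b)] gives $\delta_\epsilon\lesssim\epsilon^\theta$ for some $\theta>0$, and the same exponent now applies to $e_\epsilon$. This answers [18, Q2] for analytic monotone $F$ under the strict complementarity assumption of McLinden's convergence theorem [15]. The logarithm in $h(\delta_\epsilon)$ is needed in case (a). For $F=\nabla f$ with $f(x)=x_2^2/(1+x_1)$, one finds $\bar x=(1,0)$, $\delta_\epsilon=x_2^\epsilon\asymp h(\epsilon)$ and $\ln x_1^\epsilon=h(x_2^\epsilon)/(2+2x_1^\epsilon)$.

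## 3 Error Bounds for Entropy-Regularized Semidefinite Programs

In this section $F\equiv C$, $\emptyset\ne\Sigma\ne K$, and $\phi,g$ are given by (3). Since $g$ grows superlinearly, $X^\epsilon$ exists. It is bounded, because $g(X^\epsilon)\le g(Y)$ for $Y\in\Sigma$. By Proposition 1 it converges, and its limit $\bar X$ minimizes $g$ over $\Sigma$. Since $\Sigma\ne K$, every element of $\Sigma$ is singular.

We partition matrices into blocks according to $B:=\operatorname{range}\bar X$ and $N:=\ker\bar X$, and we let $\gamma(X):=\langle C,X-\bar X\rangle$. A *dual solution* is an $S\in C+\mathcal L^\perp$ of the form $\operatorname{diag}(0,S_{NN})$ with $S_{NN}\succeq0$. The dual solutions form a nonempty compact set, since $X^\circ\succ0$. Let
$$\rho:=\max\{\lambda_{\min}(S_{NN}):S\text{ is a dual solution}\}.$$
*Strict complementarity* means that $\rho>0$. The condition that governs exponential convergence is

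$$\langle\ln\bar X_{BB},H_{BB}\rangle=0\quad\text{for all }H\in\mathcal L\text{ with }H_{NN}=0. \tag{10}$$

By facial reduction [3, 17], there are matrices $U_1,\dots,U_d$ and subspaces $\Re^n=V_0\supset\dots\supset V_d=B$ with two properties. Each $U_i$ is orthogonal to $\{X\in X^\circ+\mathcal L:\gamma(X)=0\}$. Also, the quadratic form of $U_i$ restricted to $V_{i-1}$ is positive semidefinite with kernel $V_i$. The least such $d$ is the *singularity degree*. It satisfies $1\le d\le n-\operatorname{rank}\bar X$, and $d=1$ under strict complementarity.

**Proposition 3** *Consider a strictly feasible SDP with $\emptyset\ne\Sigma\ne K$, regularized by (3). Then*

$$e_\epsilon\lesssim\epsilon^{1/(2^d-1)},\qquad\gamma(X^\epsilon)\lesssim\epsilon^{2^d/(2^d-1)}, \tag{11}$$

*and the following hold.*

(a). *If strict complementarity and (10) hold, then $\epsilon\ln e_\epsilon\to-\rho$ as $\epsilon\to0$.*

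(b). *If strict complementarity holds and (10) fails, then $e_\epsilon\asymp\epsilon$.*

(c). *If strict complementarity fails, then $e_\epsilon\gtrsim\epsilon\ln(1/\epsilon)$.*

**Proof.** We first prove (11), starting from Sturm's recursion [17]. Write $\gamma=\gamma(X^\epsilon)$, which is positive and tends to $0$. Let $P_i$ be the orthogonal projector onto $V_i$, and let $m_i:=\langle I-P_i,X^\epsilon\rangle$. Since $X^\epsilon$ is bounded and positive semidefinite, $\|X^\epsilon-P_iX^\epsilon P_i\|\lesssim\sqrt{m_i}$. On $X^\circ+\mathcal L$, the function $\langle U_i,\cdot\rangle$ is a multiple of $\gamma(\cdot)$. Hence
$$m_i-m_{i-1}\lesssim\langle U_i,P_{i-1}X^\epsilon P_{i-1}\rangle\lesssim\gamma+\sqrt{m_{i-1}}.$$
Since $m_0=0$, this yields $\operatorname{tr}X^\epsilon_{NN}=m_d\lesssim\gamma^{2^{1-d}}$.

It follows that $X^\epsilon-\bar X$ is within $O(\gamma+\sqrt{m_d})$ of the kernel of the linear map $H\mapsto(\langle C,H\rangle,H_{BN},H_{NN})$ on $\mathcal L$. For small $H$ in this kernel, $\bar X+H\in\Sigma$. So $\delta_\epsilon\lesssim\gamma^{2^{-d}}$. By interlacing, the eigenvalues appearing in $\nu_\epsilon$ are at most $m_d$, so $\nu_\epsilon\lesssim\sqrt{m_d}\lesssim\gamma^{2^{-d}}$. Proposition 1(a),(c) now gives $\gamma\lesssim\epsilon\gamma^{2^{-d}}$ and $e_\epsilon\lesssim\gamma^{2^{-d}}$. This proves (11), and also $m_d\lesssim\epsilon^{2/(2^d-1)}$.

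The remaining parts use three observations.

*First,* $|g(U)-g(V)|=O(h(\|U-V\|))$ for nearby $U,V$ in a bounded subset of $\mathcal S^n_+$, by Weyl's inequality. For $X\succeq0$ near $\bar X$, let $X^\flat:=\operatorname{diag}(X_{BB},X_{NN})$. The two blocks have separated spectra, so the ordered eigenvalues of $X$ and $X^\flat$ differ by $O(\|X_{BN}\|^2)$ [10, 14]. Thus

$$0\le g(X)-g(X^\flat)=O\big(h(\|X_{BN}\|^2)\big). \tag{12}$$

The inequality on the left holds because $g$ is convex and is unchanged when $X_{BN}$ changes sign.

*Second,* (12) gives $g(X^\epsilon)\ge g(\bar X)-O(e_\epsilon)-O(h(m_d))$. Together with the optimality of $X^\epsilon$, this shows that

$$g(\bar X)-g(X)-\gamma(X)/\epsilon\ \le\ g(\bar X)-g(X^\epsilon)\ \le\ O(e_\epsilon)+o(\epsilon^{1/(2^d-1)})\quad\forall X\in K. \tag{13}$$

*Third,* let $E:=X^\circ-\bar X$, so that $E_{NN}\succ0$ and $\langle C,E\rangle>0$. Taking a Schur complement shows that there is an $M>0$ such that, for all small $s>0$,

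$$H\in\mathcal L,\quad H_{NN}\succeq0,\quad\|H\|\le s\quad\Longrightarrow\quad\bar X+H+Ms^2E\in K. \tag{14}$$

[This is the usual second-order correction; cf. [2].] In particular, let $H\in\mathcal L$ have $\|H\|=1$, $H_{NN}\succeq0$ and $\langle C,H\rangle=0$. Then $X(s):=\bar X+sH+Ms^2E$ lies in $K$ and has $\gamma(X(s))=O(s^2)$. By (12),

$$g(X(s))=g(\bar X)+s\langle\ln\bar X_{BB},H_{BB}\rangle+s\,g(H_{NN})-h(s)\operatorname{tr}H_{NN}+O(h(s^2)). \tag{15}$$

(a). For $V\succ0$, let $D(U,V):=\operatorname{tr}(U\ln U-U\ln V-U+V)$. On bounded sets, $D(U,V)$ is at least a positive multiple of $\|U-V\|^2$, since $g$ is strongly convex there.

By (10), $\mathcal L^\perp$ contains a matrix of the form $Z=\operatorname{diag}(\ln\bar X_{BB},Z_{NN})$. Let $S$ be a dual solution attaining $\rho$, and put
$$W:=\exp(Z_{NN}-S_{NN}/\epsilon),\qquad\xi:=\exp(-\rho/\epsilon).$$
Then $\operatorname{tr}W\lesssim\xi$ and $\|\ln W\|\lesssim1/\epsilon$. On $K$, the function $\gamma(X)/\epsilon+g(X)$ differs by a constant from $D(X,\exp(Z-S/\epsilon))$, which equals

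$$\big[g(X)-g(X^\flat)\big]+D(X_{BB},\bar X_{BB})+D(X_{NN},W). \tag{16}$$

So $X^\epsilon$ minimizes (16), whose three terms are nonnegative. Comparison with $\bar X$ gives $D(X^\epsilon_{NN},W)\le\operatorname{tr}W$. Since
$$0\le D(X^\epsilon_{NN},2W)=D(X^\epsilon_{NN},W)-(\ln2)\operatorname{tr}X^\epsilon_{NN}+\operatorname{tr}W,$$
we get $\|X^\epsilon_{NN}\|\lesssim\xi$.

Since $X^\epsilon-\bar X\in\mathcal L$, a fixed linear right inverse of $H\mapsto H_{NN}$ provides an $H\in\mathcal L$ with $H_{NN}=X^\epsilon_{NN}$ and $\|H\|\le s\asymp\xi$. By (14), $X':=\bar X+H+Ms^2E$ lies in $K$. We evaluate (16) at $X'$. The first term is $O(\xi^2/\epsilon)$ by (12), and the second is $O(\xi^2)$. The third is $D(X^\epsilon_{NN},W)+O(\xi^2/\epsilon)$, because $X'_{NN}-X^\epsilon_{NN}=O(\xi^2)$. Comparing $X^\epsilon$ with $X'$ and cancelling the third term gives
$$D(X^\epsilon,(X^\epsilon)^\flat)+D(X^\epsilon_{BB},\bar X_{BB})\lesssim\xi^2/\epsilon.$$
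Hence $e_\epsilon\lesssim\xi/\sqrt\epsilon$.

For the lower bound, let $S^\epsilon:=-\epsilon\ln X^\epsilon$, which lies in $C+\mathcal L^\perp$ by (2). We have $S^\epsilon\succeq-O(\epsilon)I$ and $\langle S^\epsilon,X^\epsilon\rangle=O(\epsilon)$. Then $\langle S^\epsilon,X^\circ\rangle=\langle C,X^\circ-X^\epsilon\rangle+O(\epsilon)$ is bounded. So $S^\epsilon$ is bounded, and its cluster points are dual solutions. With $r:=\operatorname{rank}\bar X$, the $(r+1)$st smallest eigenvalue of $S^\epsilon$ is therefore at most $\rho+o(1)$. Thus the $(r+1)$st largest eigenvalue of $X^\epsilon$ is at least $\exp(-(\rho+o(1))/\epsilon)$. By Weyl's inequality, so is $e_\epsilon$.

(b). Here $d=1$, so (11) gives $e_\epsilon\lesssim\epsilon$. Since (10) fails, there is a unit $H\in\mathcal L$ with $H_{NN}=0$ and $\langle\ln\bar X_{BB},H_{BB}\rangle<0$. For any dual solution $S$, $\langle C,H\rangle=\langle S,H\rangle=0$. Take $X=X(c\epsilon)$ in (13), with $c>0$ a small constant. By (15), the left side of (13) is at least a positive multiple of $\epsilon$. Hence $e_\epsilon\gtrsim\epsilon$.

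(c). We claim that some $H\in\mathcal L$ has $\langle C,H\rangle=0$ and $0\ne H_{NN}\succeq0$. If not, the subspace $\{H_{NN}:H\in\mathcal L,\ \langle C,H\rangle=0\}$ meets the positive semidefinite cone only at $0$, so it is orthogonal to some $U\succ0$. Then $\operatorname{diag}(0,U)\in\alpha C+\mathcal L^\perp$ for some $\alpha$, and pairing with $E$ shows that $\alpha>0$. Thus $\operatorname{diag}(0,U/\alpha)$ is a dual solution and $\rho>0$, a contradiction.

Normalize this $H$ and take $X=X(c\,h(\epsilon))$ in the first inequality of (13), with $c>0$ small. By (15),
$$g(\bar X)-g(X^\epsilon)\gtrsim\epsilon\ln^2(1/\epsilon).$$
The left side is $O(h(e_\epsilon))$, so $e_\epsilon\gtrsim\epsilon\ln(1/\epsilon)$. ∎

**Note 3.** For an LP, strict complementarity always holds. So does (10), since a diagonal $H\in\mathcal L$ with $H_{NN}=0$ is parallel to $\Sigma$. Thus (a) contains the exponential convergence of [5]. Case (b) arises only through the block $H_{BN}$, which rotates the range of $\bar X$ at a second-order cost in the objective. Condition (10) also holds if the trace is constant on $K$ and all positive eigenvalues of $\bar X$ are equal. In particular, convergence is exponential when the trace is fixed, $\bar X$ has rank one, and strict complementarity holds.

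The following example shows that the bounds on $e_\epsilon$ in (11) and in part (c) are attained.

**Example 1.** (i). For $n\ge2$, consider this modification of an example in [17]:
$$\text{minimize }X_{nn}\quad\text{subject to}\quad X\succeq0,\quad X_{11}+X_{12}=2,\quad X_{jj}=X_{1,j+1}\ \ (2\le j\le n-1).$$
A positive definite feasible point has $X_{11}=2$, the entries $X_{jj}$ ($j\ge2$) and $X_{1j}$ ($j\ge3$) equal to one small positive number, and all other entries zero. The unique solution is $\bar X=\operatorname{diag}(2,0,\dots,0)$, so $d\le n-1$.

Let $X$ be the rank-one matrix with $X_{11}=2-s$, $X_{12}=s$ and $X_{1,j+1}=X_{1j}^2/X_{11}$ for $j\ge2$. For small $s>0$ it is feasible, with
$$\gamma(X)\le s^{2^{n-1}},\qquad g(X)=g(\bar X)-s\ln2+O(s^2).$$
Taking $s=c\,\epsilon^{1/(2^{n-1}-1)}$ in (13), with $c$ small, gives $e_\epsilon\gtrsim\epsilon^{1/(2^{n-1}-1)}$. By (11), $d=n-1$ and $e_\epsilon\asymp\epsilon^{1/(2^d-1)}$. So the exponent is exact for every $d$, and $n=2$ is an instance of case (b).

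(ii). Minimize $t$ subject to $\operatorname{diag}\left(\begin{bmatrix}1&z\\z&t\end{bmatrix},z\right)\succeq0$. The unique solution has $t=z=0$. The direction that increases $z$ has zero cost and a nonzero positive semidefinite $NN$ block, so strict complementarity fails. Here $e_\epsilon=\delta_\epsilon\lesssim\gamma(X^\epsilon)^{1/2}$, and $\gamma(X^\epsilon)\lesssim\epsilon h(\delta_\epsilon)$ by Proposition 1. With part (c), this gives $e_\epsilon\asymp\epsilon\ln(1/\epsilon)$.

## 4 Dependence on the Regularizer

We now show that the bounds of Proposition 1 for shallow and steep kernels are attained on SDPs, and that the central path admits no comparable bound. Call a kernel *lossless* if $e_\epsilon\lesssim\delta_\epsilon^\theta$ for every $\theta\in(0,1)$, on every strictly feasible SDP for which $X^\epsilon$ converges.

**Proposition 4** *The following hold. In (a)–(c), the SDP is strictly feasible, $X^\epsilon$ converges, and $\delta_\epsilon>0$ for small $\epsilon$.*

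(a). *There is an SDP with $n=4$ on which $e_\epsilon\gtrsim\delta_\epsilon|\phi(\delta_\epsilon)|$ for every steep kernel.*

(b). *For every shallow kernel, there is an SDP with $n=8$ on which $\delta_\epsilon\lesssim\epsilon^{2/5}$ and $e_\epsilon\gtrsim\epsilon^{1/5}$.*

(c). *For $\phi(t)=-1/t$ and every $k\ge1$, there is an SDP with $n=2k+2$ and singularity degree at most $2$ on which $\delta_\epsilon\lesssim\epsilon^{1/2}$ and $e_\epsilon\gtrsim\epsilon^{2^{-k}}$.*

(d). *A kernel with $t\phi(t)\to0$ as $t\downarrow0$ is lossless if and only if $\phi(0+)=-\infty$ and $|\phi(t)|=O(t^{-\kappa})$ as $t\downarrow0$ for every $\kappa>0$.*

**Proof.** (a). Minimize $t$ subject to
$$\operatorname{diag}(W,z,2-y)\succeq0,\qquad W:=\begin{bmatrix}y&z\\z&t\end{bmatrix}.$$
The point $y=t=1$, $z=1/2$ is strictly feasible, and $\Sigma=\{t=z=0,\ 0\le y\le2\}$. The objective is coercive on $K$, so $X^\epsilon$ exists and is bounded for small $\epsilon$. By Proposition 1 and (6), it converges to the solution with $y=1$.

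At $X^\epsilon$, let $\lambda_+\to1$ and $\lambda_-\to0$ be the eigenvalues of $W$, and let $m:=(\phi(\lambda_+)-\phi(\lambda_-))/(\lambda_+-\lambda_-)$. Then
$$\phi(W)=\phi(\lambda_+)I+m(W-\lambda_+I),\qquad\lambda_+-y=t-\lambda_-=\frac{z^2}{\lambda_+-t}.$$
Stationarity in $z$ gives $|\phi(z)|=2mz=(2+o(1))z|\phi(\lambda_-)|$. Hence $\lambda_-<z$, so $t\lesssim z$ and $z\le\delta_\epsilon\lesssim z$. Stationarity in $y$ gives
$$\phi(\lambda_+)-\phi(2-y)=m(\lambda_+-y)=\frac{z|\phi(z)|}{2(\lambda_+-t)}.$$
Since $\lambda_+=y+O(z^2)$ and $\phi'(1)>0$, we obtain $y-1\asymp z|\phi(z)|\gtrsim\delta_\epsilon|\phi(\delta_\epsilon)|$.

(b). Fix $a>0$ with $\phi(a)\ne0$, and let $\kappa:=2(\phi(1)-\phi(0))$. Minimize $t$ subject to
$$\operatorname{diag}\left(\begin{bmatrix}1&u&p\\u&v&q\\p&q&t\end{bmatrix},\begin{bmatrix}p&r\\r&q\end{bmatrix},\begin{bmatrix}1&z\\z&r\end{bmatrix},\ a+\frac{\kappa v-z-\phi(0)(v+t+p+q+r)}{\phi(a)}\right)\succeq0.$$
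Taking $u=z=0$ and $v=t=2p=2q=4r$ small and positive gives a strictly feasible point. Let $\bar X$ be the solution at which all seven variables vanish. The last block is chosen so that $\langle\phi(\bar X),X-\bar X\rangle=\kappa v-z$. By convexity,

$$R(X):=t/\epsilon+g(X)-g(\bar X)\ge t/\epsilon+\kappa v-z. \tag{17}$$

On $K$, let $w:=(\sqrt v+u)/2\in[0,\sqrt v]$. Apply the Cauchy–Schwarz inequality for the first block to the vectors $(\sqrt v,1,0)$ and $(0,0,1)$. This gives $4\sqrt v\,pq\le(\sqrt v\,p+q)^2\le4t\sqrt v\,w$. Since $q=0$ when $v=0$, we have

$$z^4\le r^2\le pq\le tw. \tag{18}$$

If $R(X)\le0$, then $t/\epsilon+\kappa v\le z\le t^{1/4}v^{1/8}$. This implies $z,v\lesssim\epsilon^{2/5}$, $t\lesssim\epsilon^{7/5}$, and $p,q,r\lesssim\epsilon^{7/10}$. So the minimizer $X^\epsilon$ of $R$ exists and tends to $\bar X$. Setting $t,p,q,r,z$ to zero in $X^\epsilon$ produces a point of $\Sigma$, so $\delta_\epsilon\lesssim\epsilon^{2/5}$.

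By scaling, there is an absolute constant $c_0>0$ such that, for $b>0$,
$$\mu(b):=\min_{t,w\ge0}\{t/\epsilon+bw^2-(tw)^{1/4}\}=-c_0b^{-1/5}\epsilon^{2/5}.$$
The minimum is attained at some $t\asymp\epsilon^{7/5}$, $w\asymp\epsilon^{1/5}$. Take this minimizer for $b=3\kappa/2$, and set
$$u=w,\quad v=w^2,\quad p=\sqrt t,\quad q=w\sqrt t,\quad r=\sqrt{tw},\quad z=\sqrt r.$$
This point is feasible. Its first three blocks have rank one, with nonzero eigenvalues $1+v+t$, $p+q$ and $1+r$. So $R$ equals $t/\epsilon+(3\kappa/2)v-z+o(\epsilon^{2/5})$ there, and

$$R(X^\epsilon)\le\mu(3\kappa/2)+o(\epsilon^{2/5}). \tag{19}$$

Now consider the variables at $X^\epsilon$. By (17) and (19), $z>0$, so $\delta_\epsilon>0$. If $u\le\sqrt v/2$, then $v\ge16w^2/9$, and (17)–(18) give $R(X^\epsilon)\ge\mu(16\kappa/9)$. This contradicts (19) for small $\epsilon$. Hence $u>\sqrt v/2\ge w/2$. Finally, minimizing over $t$ in (17)–(18) gives $-R(X^\epsilon)\lesssim(\epsilon w)^{1/3}$, so $w\gtrsim\epsilon^{1/5}$ by (19). Thus $e_\epsilon\ge u\gtrsim\epsilon^{1/5}$.

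(c). Minimize $t$ over the variables $t,z_0,\dots,z_k$ subject to
$$\begin{bmatrix}t&z_i\\z_i&z_{i-1}\end{bmatrix}\succeq0\quad(1\le i\le k),\qquad z_k+t\ge0,\qquad2-z_0\ge0,$$
written as one block diagonal matrix. The point $t=z_0=1$, $z_1=\dots=z_k=1/2$ is strictly feasible. The solution set is $\{t=z_1=\dots=z_k=0,\ 0\le z_0\le2\}$. It is bounded, so the central path exists.

One facial reduction step removes the rows with diagonal entry $t$. A second removes the rows with diagonal entries $z_1,\dots,z_{k-1},z_k+t$, because each of these entries is a linear combination of entries in the rows already removed. So $d\le2$.

Let $\Delta_i:=tz_{i-1}-z_i^2$. The central point minimizes
$$t/\epsilon-\sum_{i=1}^k\ln\Delta_i-\ln(z_k+t)-\ln(2-z_0).$$
Stationarity in $z_k$ gives $\Delta_k=2z_k(z_k+t)$. So $z_k>0$ and $w:=t/(z_k+t)\in(0,1)$. For $1\le i<k$, stationarity gives $2z_i/\Delta_i=t/\Delta_{i+1}\ge1/z_i$. Hence

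$$z_i^2\le tz_{i-1}\le3z_i^2+2tz_i\quad(1\le i\le k). \tag{20}$$

Next, multiply $t$ by $s$ and each $z_i$ by $s^{1-2^{-i}}$, and differentiate at $s=1$. This gives
$$t/\epsilon=\sum_{i=1}^k(2-2^{1-i})+1-2^{-k}(1-w),$$
so $t\asymp\epsilon$. Similarly, multiplying each $z_i$ by $s^{2^{-i}}$, with $t$ fixed, gives

$$\frac{z_0}{2-z_0}=2-2^{-k}-2^{-k}w. \tag{21}$$

In particular $z_0\ge1$, so $z_0/t\to\infty$. The right inequality in (20) then gives $z_i/t\to\infty$ for every $i$, so $w\to0$. The left inequality gives $z_i\lesssim t^{1-2^{-i}}$. Hence $\delta_\epsilon\lesssim\epsilon^{1/2}$ and $w\gtrsim\epsilon^{2^{-k}}$. By (21), $z_0$ converges, and its distance to its limit is of order $w$.

(d). Sufficiency follows from Proposition 1(b),(c). By (b), no shallow kernel is lossless. For a steep kernel, $\delta_\epsilon$ in (a) is positive, continuous in $\epsilon$, and tends to $0$, so it takes all small positive values. Losslessness then forces $t|\phi(t)|=O(t^\theta)$ for every $\theta<1$. ∎

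**Note 4.** Part (d) covers every regularizer that is finite on the boundary of the cone, since $\Phi(0+)<\infty$ implies $t\phi(t)\to0$. The entropy and the Bose–Einstein kernel $\ln(t/(1+t))$ of [16] are lossless. Among the power kernels $\phi(t)=(t^{p-1}-1)/(p-1)$, the best exponent $\theta$ in $e_\epsilon\lesssim\delta_\epsilon^\theta$ over all SDPs is $p$ for $0<p<1$ and $1/2$ for $1<p\le2$. On the problems in (c), the entropy has $e_\epsilon\lesssim\epsilon^{1/3}$ for every $k$, by (11).

Our last example shows that, over the semidefinite cone, the relative interior hypothesis in Proposition 1(c) cannot be dropped, even for monotone affine $F$.

**Example 2.** Let $K$ consist of the positive semidefinite matrices $\operatorname{diag}(x_1,x_2,x_3,U,w)$ with $U\in\mathcal S^2$. Put $t:=x_1-2$, $y:=x_2-1$, $z:=x_3-1$, and
$$F:=\operatorname{diag}(-U_{11},\,-U_{22},\,-2U_{12}-w,\,W,\,z),\qquad W:=\begin{bmatrix}t&z\\z&y\end{bmatrix}.$$
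The linear part of $F$ is skew-symmetric, and $\Sigma=\{U=0,\ w=0,\ W\succeq0,\ z\ge0\}$. For the entropy, (2) becomes
$$U_{11}=\epsilon\ln(2+t),\quad U_{22}=\epsilon\ln(1+y),\quad2U_{12}+w=\epsilon\ln(1+z),\quad W=-\epsilon\ln U,\quad z=-\epsilon\ln w.$$
A solution is obtained by minimizing $g(\operatorname{diag}x)+\operatorname{tr}\exp(-W/\epsilon)+\exp(-z/\epsilon)$ over $x$. Monotonicity gives $g(X^\epsilon)\le\min_\Sigma g$, so $X^\epsilon$ converges to the solution with $t=y=z=0$.

The equations give $U,w=O(\epsilon)$. Hence $W\succ0$, $z\ge\epsilon$, and $\delta_\epsilon\lesssim\epsilon$. Since $U$ and $W$ commute,
$$(t-y)U_{12}=z(U_{11}-U_{22})\gtrsim\epsilon^2.$$
Also $|U_{12}|\le\sqrt{U_{11}U_{22}}\lesssim\epsilon\sqrt y$. Therefore $e_\epsilon\gtrsim\epsilon^{2/3}\gtrsim\delta_\epsilon^{2/3}$.

## 5 Summary and Open Questions

For entropy regularization of a solvable, strictly feasible SDP, we have identified exactly when the error is exponentially small and exactly when it is of order $\epsilon$. In the remaining case, we have found the best possible order and, for each singularity degree, the worst. We have also characterized the lossless kernels among those with $t\phi(t)\to0$. Several questions are not settled by these results.

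Q1. When strict complementarity fails, can the exact order of $e_\epsilon$ be determined from the data of an individual SDP?

Q2. For the entropy and monotone affine $F$ over $\mathcal S^n_+$, the supremum of the exponents $\theta$ for which $e_\epsilon\lesssim\delta_\epsilon^\theta$ always holds lies in $[1/2,2/3]$, by Proposition 1 and Example 2. What is its value?

Q3. What replaces Proposition 2(b) without strict complementarity? Is any kernel with $t\phi(t)\not\to0$ lossless?

Q4. The constant in (4) depends on the radius of a relative ball about $\bar X$ in $\Sigma$. What should replace this radius in infinite dimensions?
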